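# SEAL: How Many Attributes Must a Graph Neural Network Unlearn to Forget One?

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning lets a user withdraw one attribute from a trained Graph Neural Network (GNN) while she and her edges stay in the graph. The attribute is overwritten with a zero, and the model is certified against retraining on the result. However, under homophily, other nodes' attributes still predict the withdrawn value. In this paper, we ask how many further attributes must join the request so that the retained graph, including its pattern of zeros, hides that value. We propose a request completion framework named SEAL and analyze it for binary attributes that follow a ferromagnetic Ising model. For perfect hiding, SEAL is exactly optimal on every graph. For hiding unbiased attributes in total variation, it is optimal up to constant factors in cost and tolerance on every tree, and on every graph whose attribute covariance has bounded norm. On $d$-ary trees with edge correlation $\tau$, the cost has phase transitions at $d\tau=1$ and $d\tau^2=1$. Between them, perfectly private rules and local redaction rules need a number of deletions exponential in the depth. In contrast, the optimal cost at leakage $\varepsilon$ is $\Theta(\varepsilon^{-\gamma})$ on all sufficiently deep trees, where $\gamma=2\ln(d\tau)/\ln(1/(d\tau^2))$. The same exponent governs the sparse stochastic block model.

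## 1 Introduction

GNNs are often trained on personal data, and the people described by that data may ask to have it removed. Certified graph unlearning serves such requests by producing a model that is statistically close to a retrained one [1, 3, 4]. The IDEA framework of Dong et al. [1] extends this guarantee to individual entries of the attribute matrix. A user can stay on a platform and withdraw one attribute, which is replaced with a number regarded as non-informative, such as zero.

Nevertheless, the zero does not make the retained graph non-informative. For example, suppose that a user withdraws a health attribute shared by most of her friends. A perfectly retrained GNN can predict it from theirs. IDEA's interface suggests a remedy: since any set of entries is a valid request, the model owner can enlarge the request without removing any node or edge. But the friends' values are in turn predicted by their own friends, and it is unclear where the deletions can stop.

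In this paper, we study the smallest enlargement that hides the withdrawn values. There are three challenges. *(i) Hiding the deletion pattern.* An economical enlargement depends on the data, so the positions of the zeros may reveal the secret. *(ii) Controlling distant evidence.* Many weakly correlated nodes can together identify a value. *(iii) Proving optimality.* A lower bound must cover every randomized rule with access to the whole graph.

**Our Contributions.** We propose SEAL (reque**S**t compl**E**tion for **A**ttribute un**L**earning). It retains weakly correlated entries while their joint evidence is small. Among the remaining entries, it deletes those that would have changed had the secret been different. **(1) Problem Formulation.** We formulate request completion and show that it turns any unlearning certificate into a guarantee about the withdrawn values. **(2) Algorithm Design.** We give rules for perfect, pure and approximate hiding on arbitrary graphs. **(3) Theoretical Evaluation.** We prove matching lower bounds and determine how the optimal cost depends on homophily. In the intermediate phase, the cost of SEAL is bounded independently of the graph size, whereas the classes of mechanisms in [7, 8] have costs that grow polynomially with it.

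## 2 Preliminaries

### 2.1 Notations

A *cell* is one entry of the attribute matrix of a graph $\mathcal G$. Let $\mathcal C$ be a finite set of binary cells, such as one attribute column, with random values $X\in\{\pm1\}^{\mathcal C}$. The nodes, edges, labels and other attributes are fixed and public.

A *request* is a fixed nonempty set $R\subsetneq\mathcal C$. We write $\Pr_a$ and $\mathbb E_a$ for probability and expectation given $X_R=a$. The subscripts $+$ and $-$ denote the two constant assignments, and TV denotes total variation distance.

### 2.2 Problem Statement

We first recall the certificate used in [1, 2]. Here $\mathcal G\ominus\Delta\mathcal G$ is the graph after the removal of $\Delta\mathcal G$.

**Definition 1. Certified Unlearning.** An unlearning process $\mathcal U$ is $(\varepsilon_0,\delta_0)$-certified for a learner $\mathcal A$ if, for all $\mathcal G$ and $\Delta\mathcal G$, the laws $P$ of $\mathcal U(\mathcal G,\Delta\mathcal G,\mathcal A(\mathcal G))$ and $P'$ of $\mathcal A(\mathcal G\ominus\Delta\mathcal G)$ satisfy $P(T)\le e^{\varepsilon_0}P'(T)+\delta_0$ and $P'(T)\le e^{\varepsilon_0}P(T)+\delta_0$ for all events $T$.

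This definition takes $\Delta\mathcal G$ as given. Our question concerns its choice.

**Definition 2. Non-Informative Completion.** A *completion rule* is a randomized map from $X$ to a set $D$ with $R\subseteq D\subseteq\mathcal C$. Let $Y$ be $X$ with the cells of $D$ set to zero. The rule is $(\varepsilon,\delta)$-*non-informative* if
$$\Pr\nolimits_a(Y\in T)\le e^\varepsilon\Pr\nolimits_{a'}(Y\in T)+\delta\qquad\text{for all }a,a',T. \tag{1}$$
Its *cost* is $\max_a\mathbb E_a|D\setminus R|$.

Condition (1) is an instance of Pufferfish privacy [10]. The attacker knows the rule and the law of $X$, and sees $Y$, which reveals $D$. She has no separate access to the deleted values. The two definitions combine as follows. All proofs are in the Appendix.

**Proposition 1. Transfer to the Unlearned Model.** Let $D$ come from an $(\varepsilon,\delta)$-non-informative rule run independently of the training randomness. Let $\theta$ be the result of $(\varepsilon_0,\delta_0)$-certified unlearning of the cells in $D$. Then $(Y,\theta)$ satisfies (1) with parameters $\varepsilon+2\varepsilon_0$ and $e^{\varepsilon_0}\delta+(1+e^{\varepsilon+\varepsilon_0})\delta_0$.

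Thus the guarantee covers the parameters and all predictions on the retained graph, for any architecture and objective.

**Problem 1. Optimal Request Completion.** Determine $N(\varepsilon,\delta)$, the infimum of the costs of $(\varepsilon,\delta)$-non-informative rules.

## 3 Dependency Instantiations

We use the standard pairwise model of homophily.

**Assumption 1.** For known finite couplings $J_{uv}\ge0$ and biases $h_u\in\mathbb R$,
$$\Pr(X=x)\propto\exp\Big(\sum_{\{u,v\}}J_{uv}x_ux_v+\sum_uh_ux_u\Big).$$

The biases can express dependence on labels and retained attributes. We call the model *unbiased* if $h=0$. For $u\notin R$, define the *influence* $\rho_u\in[0,1)$ as $\mathbb E_+X_u$ in the unbiased model with the same couplings. Let $\kappa$ be the largest eigenvalue of the covariance matrix of $X$ under $\Pr_+$ in that model. We consider three instantiations.

**Degree-Normalized Graphs.** Take one cell per node of any graph with degrees $d_u$. Let $J_{uv}\le\tau/\sqrt{d_ud_v}$ on edges and $J_{uv}=0$ elsewhere, with $\tau<1$. This is the normalization used by graph convolutions. It gives $\kappa\le1/(1-\tau)$, whatever the degrees and cycles (Appendix A.1).

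**Trees.** The positive couplings form a tree rooted at $o$, and $R=\{o\}$. For $u\ne o$ with parent $\bar u$, put $\tau_u=\tanh J_{u\bar u}$. Then $\rho_u$ is the product of these numbers along the path from $o$ to $u$. The *regular tree* is the unbiased complete $d$-ary tree of depth $k$, with $d\ge2$ and every $\tau_u=\tau\in(0,1)$.

**Block Models.** Each of $n$ nodes has an independent uniform sign $X_u$. Given the signs, pairs are joined independently with probability $d(1+\tau X_uX_v)/n$, where $\tau\in(0,1)$. This model satisfies Assumption 1 only locally and asymptotically, so we treat it separately in Theorem 6.

## 4 Methodology

In this section, we first present a step that deletes cells without leaking through their positions. We then choose the region to which it is applied.

### 4.1 Exact Request Completion

Split $\mathcal C\setminus R$ into a region $B=\{u_1,\dots,u_p\}$ and a set $Q$ of cells that will be retained. For $U\in[0,1]^p$ and each possible secret $a$, define $X^a(U)\in\{\pm1\}^B$ recursively by
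$$X^a_{u_i}=+1\iff U_i\le\Pr\nolimits_a\big(X_{u_i}=+1\mid X_Q,\ X_{u_j}=X^a_{u_j}\text{ for }j<i\big).$$
The step $\mathrm{Seal}(B)$ draws $U$ uniformly from the box $\{U:X^{X_R}(U)=X_B\}$. It then deletes $R$ and the cells on which $X^+(U)$ and $X^-(U)$ differ.

**Lemma 1. Sealing.** Under $\mathrm{Seal}(B)$, the law of $Y$ given $(X_R,X_Q)$ does not depend on $X_R$. Moreover, for every $a$ and $u\in B$,
$$\Pr\nolimits_a(u\in D\mid X_Q)=\tfrac12\big(\mathbb E_+[X_u\mid X_Q]-\mathbb E_-[X_u\mid X_Q]\big)\le\rho_u .$$

The intuition of Lemma 1 is that $U$ is a random seed that explains the observed data. A cell survives when this seed gives it the same value under every secret. Sealing all cells solves Problem 1 at zero leakage.

**Theorem 1. Optimal Perfect Completion.** For every model satisfying Assumption 1 and every request,
$$N(0,0)=\frac12\sum_{u\notin R}\big(\mathbb E_+X_u-\mathbb E_-X_u\big),$$
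and $\mathrm{Seal}(\mathcal C\setminus R)$ attains this cost.

### 4.2 Completion Certification

When some leakage is allowed, weakly influenced cells can be left unsealed. Number the cells outside $R$ so that $\rho_1\ge\dots\ge\rho_M$, and define
$$t_j=\Big(\sum_{i\ge j}\rho_i^2\Big)^{1/2},\qquad \Lambda(\eta)=\sum_{j:\,t_j>\eta}\rho_j .$$
In words, we discard the longest tail of $\rho$ with $\ell_2$ norm at most $\eta$, and take the $\ell_1$ norm of the rest. SEAL has two variants.

**Fixed Region.** Apply $\mathrm{Seal}(\{j:t_j>\eta\})$.

**Adaptive Region.** Read the cells in the order $j=M,M-1,\dots,1$. Stop before reading cell $j$ if $\rho_j>\varepsilon/10$, or if the values already read have log-likelihood ratio greater than $\varepsilon/2$ for some pair of secrets. Then apply $\mathrm{Seal}(\{1,\dots,j\})$. If the scan never stops, apply $\mathrm{Seal}(\varnothing)$.

**Theorem 2. Cost of Approximate Completion.** Under Assumption 1, with arbitrary biases:

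(a) For $0\le\varepsilon\le1$ and $0<\delta<1$, a fixed region gives
$$N(\varepsilon,\delta)\le\Lambda\Big(\max\Big\{\frac\delta2,\ \frac{\varepsilon}{\sqrt{40\ln(2/\delta)}}\Big\}\Big).$$

(b) For $0<\varepsilon\le1$, the adaptive region gives
$$N(\varepsilon,0)\le\sum_{j:\,\rho_j>0}\rho_j\min\Big\{1,\ 2^{|R|+1}e^{-\varepsilon^2/(640t_j^2)}\Big\}.$$

The rationale of the adaptive region is that distant cells occasionally align and become informative. It responds by sealing more cells on those occasions, so that they contribute to the expected cost and not to $\delta$.

**Completion in Practice.** For $|R|=1$, both variants need $O(|\mathcal C|)$ conditional marginals. On trees, belief propagation computes each in linear time. On general graphs, our results concern the number of deletions only.

## 5 Theoretical Evaluations

We now answer three research questions. **RQ1:** How close is SEAL to the best possible rule? **RQ2:** How does the optimal cost depend on homophily? **RQ3:** How much does SEAL save over existing mechanisms?

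### 5.1 Threat Model

Our lower bounds against general rules use an attacker who sees one number, a linear readout $\ell(Y)=\sum_{u\notin R}w_uY_u$ with $w_u\in[0,1]$. Up to scale, this is the parameter obtained by retraining with the strongly convex objective $\sum_{u\notin R}(\theta-w_uY_u)^2$.

**Lemma 2. Linear Attack.** In an unbiased model, let $\mu$ and $V$ be the mean and variance of $\ell(X)$ under $\Pr_+$. Let $Z\sim\mathcal N(0,\sigma^2)$ be independent noise, with $\sigma\ge0$. If the laws of $\ell(Y)+Z$ under $\Pr_+$ and $\Pr_-$ are within TV distance $\alpha$, then the rule has cost at least
$$0.47\,\mu-\alpha\big(\mu+\sqrt V+\sigma\big).$$

In particular, adding Gaussian noise to this parameter lowers the bound by only $\alpha\sigma$. Every $(\varepsilon,\delta)$-non-informative rule meets the hypothesis with $\sigma=0$ and $\alpha=\varepsilon+\delta$, because (1) bounds TV by $1-e^{-\varepsilon}+\delta$.

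### 5.2 Evaluation of Bound Tightness

To answer **RQ1**, we show that the function $\Lambda$ also gives a lower bound.

**Theorem 3. Optimality on General Graphs.** In every unbiased model, for every request and $\varepsilon+\delta\le1/10$,
$$N(\varepsilon,\delta)\ge\tfrac14\Lambda\big(10\sqrt\kappa\,(\varepsilon+\delta)\big).$$
In particular, on every unbiased degree-normalized graph and for $0<\delta\le1/10$,
$$\tfrac14\Lambda\big(10\delta/\sqrt{1-\tau}\big)\le N(0,\delta)\le\Lambda(\delta/2).$$

These bounds hold for each individual graph and request. If any rule achieves tolerance $\delta$ at some cost, SEAL achieves tolerance $20\sqrt\kappa\,\delta$ at no more than four times that cost.

On trees, we can remove $\kappa$ altogether. Give the edge $u\bar u$ conductance $c_u=\rho_u^2/(1-\tau_u^2)$. For $\phi:\mathcal C\to\mathbb R$, let $\mathrm{En}(\phi)=\sum_{u\ne o}c_u(\phi_{\bar u}-\phi_u)^2$. For $B\subseteq\mathcal C\setminus\{o\}$, define
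$$\mathrm{cap}(B)=\min\{\mathrm{En}(\phi):\phi_o=1,\ \phi=0\text{ outside }B\cup\{o\}\},$$
$$\Gamma(\eta)=\min\Big\{\sum_{u\in B}\rho_u:\mathrm{cap}(B)\le\eta^2\Big\}.$$

**Theorem 4. Optimality on All Trees.** For every unbiased tree model and $0<\delta\le1/10$,
$$\tfrac16\Gamma(6\delta)\le N(0,\delta)\le\Gamma(\delta/\sqrt2).$$
The upper bound is achieved by sealing a minimizing set $B$.

The constants do not depend on the degrees, depth or couplings.

### 5.3 Evaluation of Completion Cost

To answer **RQ2**, we evaluate the optimum on regular trees. Here $\asymp$ hides positive constants that depend only on $d$ and $\tau$.

**Theorem 5. Two Phase Transitions.** On the regular tree, $N(0,0)=\sum_{i=1}^k(d\tau)^i$. There is $\alpha_0(d,\tau)>0$ such that, for all $k\ge1$ and $0<\alpha\le\alpha_0$, both $N(\alpha,0)$ and $N(0,\alpha)$ have the following order.

| Homophily | Optimal number of extra deletions |
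|---|---|
| $d\tau<1$ | $\asymp1$ |
| $d\tau=1$ | $\asymp\min\{k,\ln(1/\alpha)\}$ |
| $1<d\tau<\sqrt d$ | $\asymp\min\{(d\tau)^k,\alpha^{-\gamma}\}$, where $\gamma=\dfrac{2\ln(d\tau)}{\ln(1/(d\tau^2))}$ |
| $d\tau>\sqrt d$ | $\asymp(d\tau)^k$ |

At $d\tau=\sqrt d$, we have $\ln(1+N(0,\alpha))\asymp\min\{k,\alpha^{-2}\}$.

The exponent has a simple explanation. The cells at depth $r$ carry evidence of order $(d\tau^2)^{r/2}$, while sealing the cells up to that depth costs about $(d\tau)^r$. The optimal depth is where the evidence falls to $\alpha$.

The intermediate phase also occurs at a typical node of a random graph. In the block model, let $N_n(\delta)$ be the optimal cost of withdrawing $X_o$ so that the laws of (edge set, $Y$) given $X_o=\pm1$ are within TV distance $\delta$. The rule sees the edges, and its cost is averaged over them.

**Theorem 6. Block Models.** Fix $d$ and $\tau$, and let $\delta>0$ be sufficiently small. If $1<d\tau<\sqrt d$, then $\liminf_nN_n(\delta)\asymp\limsup_nN_n(\delta)\asymp\delta^{-\gamma}$. If $d\tau>\sqrt d$, then $N_n(\delta)\to\infty$.

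### 5.4 Comparison with Existing Mechanisms

To answer **RQ3**, we consider two classes of earlier mechanisms. Perfectly private rules, including that of [7], cost at least $N(0,0)$. *Local* rules delete each cell independently, with a cell-specific probability that depends only on its own value. They include fixed masks, such as Markov quilt redaction [8, 9], and the data-dependent mechanisms of [8].

**Proposition 2. Cost of Local Rules.** On the regular tree with $d\tau>1$, there is $z_*=z_*(d,\tau)>0$ such that every $(\varepsilon,0)$-non-informative local rule always deletes at least $(1-\varepsilon/z_*)d^k$ leaves.

For example, take $d=10$, $\tau=0.2$ and a small $\varepsilon$. Local rules delete nearly all $10^k$ leaves, and perfectly private rules cost at least $2^k$. SEAL costs $O(\varepsilon^{-1.52})$ at every depth, with $\delta=0$.

## 6 Related Work

**Certified Graph Unlearning.** Certified removal [2] has been extended to graphs [3], flexible requests [1] and approximate propagation [4]. Exact graph unlearning is available for closed-form predictors [5]. These guarantees compare against retraining for a given request. Liu et al. [6] study leakage that survives graph unlearning in a charging-network application. Our work concerns which request should be executed, and can precede any method that accepts cell-level requests.

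**Deletion under Dependencies.** The closest work is by Ye, Cho and El Rouayheb [7], who formulate the case $\varepsilon=\delta=0$ of Definition 2 for genomes. The lower bound in Theorem 1 is their converse. They show that it is attained for Markov chains with one sensitive position. We attain it for all ferromagnetic models and requests using the classical monotone coupling. Maßny et al. [8] treat $\varepsilon>0$ for local rules on Markov chains, and auxiliary masks for databases are studied in [12]. Noise-based protection of correlated data appears in [9–11], including a phase transition for Ising priors [11]. To our knowledge, matching bounds for unrestricted deletion rules at positive leakage on these graphs, and the exponent $\gamma$, are new.

**Information Flow on Trees.** The threshold $d\tau^2=1$ is the Kesten–Stigum reconstruction threshold, and its relation to electrical capacity is due to [17, 18]. The information estimate in the upper bound of Theorem 4 is known from [19–21], and we include a short proof. Hopkins and Li [22] study adversarial corruption of the leaves. Our proofs also borrow martingale composition [23], the stopping idea of privacy filters [24], and the level-set argument of capacitary inequalities [25].

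## 7 Conclusion

In this paper, we ask how much must be unlearned along with an attribute for its value to be hidden. We determine the answer exactly for perfect hiding. For approximate hiding of unbiased attributes, we determine it up to constants in cost and tolerance on trees and on graphs with bounded covariance norm. Two directions remain open. First, our approximate lower bounds require zero bias, and on graphs with cycles they lose a factor $\sqrt\kappa$ in the tolerance. Second, SEAL serves a single request under a known model with public edges. Estimated models, serial requests and the deletion of secret edges need further analysis.

## Appendix A. Proofs

### A.1 Cited Results and Basic Estimates

We use the following results. The first four concern finite ferromagnetic Ising models.

- **FKG** [13]. For any biases, $\Pr(X_u=+1\mid X_A=x)$ is nondecreasing in $x$, and covariances of cells are nonnegative.
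- **Ding–Song–Sun** [14, Theorem 1.1 and Corollary 1.3]. For any biases, and with any other cells pinned, $\mathbb E_+X_u-\mathbb E_-X_u\le2\rho_u$. For any biases and pinnings, $\mathrm{Cov}(X_u,X_v)$ is at most the value of $\mathbb E[X_uX_v]$ in the unbiased, unpinned model.
- **Griffiths and Newman** [13, 15]. In an unbiased model, $\mathbb E[X_{u_1}\cdots X_{u_{2j}}]$ is nonnegative. It is at most the sum, over pairings of the $2j$ indices, of the products of pair correlations. Repeated indices are allowed.
- **Fisher** [16]. In an unbiased model, $\mathbb E[X_uX_v]$ is at most the sum of $\prod_e\tanh J_e$ over self-avoiding paths from $u$ to $v$.
- **Local limit** [26]. In the block model, the signed ball of fixed radius around $o$ converges in TV to that of a Poisson($d$) Galton–Watson tree carrying the unbiased model with edge correlation $\tau$.

For degree-normalized graphs, the matrix $J$ has norm at most $\tau$. By FKG, Ding–Song–Sun and Fisher, the covariance under $\Pr_+$ lies entrywise between $0$ and $\sum_{i\ge0}J^i$. Hence $\kappa\le1/(1-\tau)$.

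**Lemma 3. Accumulated Evidence.** Reveal the cells of $Q\subseteq\mathcal C\setminus R$ in a fixed order. Let $L_i$ be the log-likelihood ratio of $a$ against $a'$ after $i$ cells, and let $t>0$ satisfy $t^2\ge\sum_{u\in Q}\rho_u^2$.

(i) Revealing a cell with $\rho_u\le1/2$ changes $L$ by at most $4.4\rho_u$.

(ii) For $0<x\le1$, $\Pr_a(\max_i|L_i|>x)\le2e^{-x^2/(40t^2)}$.

(iii) The laws of $X_Q$ under $a$ and $a'$ are within TV distance $2t$.

*Proof.* Condition on the revealed cells, and write the mean of the next cell $u$ under secret $a$ as $\tanh z_a$. FKG gives $z_-\le z_a\le z_+$. Adding a constant to $h_u$ shifts every $z_a$ by that constant. Apply Ding–Song–Sun after the shift $-(z_++z_-)/2$ to get $\tanh((z_+-z_-)/2)\le\rho_u$. For $\rho_u\le1/2$, it follows that
$$|z_a-z_{a'}|\le2\operatorname{artanh}\rho_u\le2.2\rho_u.$$

The increment of $L$ is $(z_a-z_{a'})X_u-\ln\cosh z_a+\ln\cosh z_{a'}$. Since $\ln\cosh$ is 1-Lipschitz, (i) follows. The two possible increments differ by at most $4.4\rho_u$. Since $0\le(\ln\cosh)''\le1$, their conditional mean under $a$ lies between $0$ and $(z_a-z_{a'})^2/2\le2.5\rho_u^2$.

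If $5t^2>x$, the bound in (ii) exceeds one. Otherwise, every $\rho_u\le1/2$ on $Q$, and the conditional means sum to at most $x/2$. The maximal Azuma–Hoeffding inequality bounds the probability by $2\exp(-2(x/2)^2/(4.4t)^2)$, which gives (ii).

Part (iii) is trivial for $t\ge1/2$. Otherwise, the KL divergence is at most $2.5t^2$, and Pinsker's inequality applies. ∎

### A.2 Guarantees of SEAL

**Proof of Proposition 1.** Let $\theta'$ be the retrained model. Given $(X,D)$, the graph, the request and $Y$ are fixed. Apply Definition 1 to the section of $T$ at $Y$ and average, obtaining
$$\Pr\nolimits_a((Y,\theta)\in T)\le e^{\varepsilon_0}\Pr\nolimits_a((Y,\theta')\in T)+\delta_0.$$
The same holds with $\theta$ and $\theta'$ exchanged. The pair $(Y,\theta')$ is a randomized function of $Y$, so it satisfies (1). Chaining the three inequalities gives the claim. ∎

**Proof of Lemma 1.** Condition on $X_R=a$ and $X_Q$. The boxes $\{U:X^a(U)=x\}$ partition the cube and have volumes $\Pr_a(X_B=x\mid X_Q)$. Therefore the sampled $U$ is uniform on the cube, whatever $a$ is.

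By FKG and induction, $X^-(U)\le X^a(U)\le X^+(U)$. Hence $Y_B=(X^+(U)+X^-(U))/2$, and $Y$ is a function of $(X_Q,U)$ alone. The indicator of $u\in D$ equals $(X_u^+-X_u^-)/2$. Taking expectations gives the equality, and Ding–Song–Sun gives the inequality. ∎

**Proof of Theorem 1.** Lemma 1 with $Q=\varnothing$ gives the upper bound. Conversely, perfect hiding implies $\mathbb E_+Y_u=\mathbb E_-Y_u$. Since $|X_u-Y_u|$ is the indicator of $u\in D$,
$$\sum_{u\notin R}(\mathbb E_+X_u-\mathbb E_-X_u)\le\mathbb E_+|D\setminus R|+\mathbb E_-|D\setminus R|.$$
The right side is at most twice the cost. ∎

**Proof of Theorem 2.** (a) Let $\eta$ be the stated maximum and $Q=\{j:t_j\le\eta\}$, so that $\sum_Q\rho_u^2\le\eta^2$. By Lemma 1, the cost is at most $\Lambda(\eta)$, and it suffices to verify (1) for $X_Q$. If $\eta=\delta/2$, use Lemma 3(iii). Otherwise, Lemma 3(ii) shows that the log-likelihood ratio exceeds $\varepsilon$ with probability at most $\delta$, which implies (1).

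(b) Before each cell is read, all log-likelihood ratios are at most $\varepsilon/2$. Reading it changes them by at most $0.44\varepsilon$. Thus every string $q$ on which the scan can end satisfies $\Pr_a(q)\le e^\varepsilon\Pr_{a'}(q)$.

The stopping decision depends only on the values read. Ending on $q$ is therefore exactly the event that the corresponding cells equal $q$. By Lemma 1, the law of $Y$ given this event does not depend on the secret. Summing over $q$ proves (1) with $\delta=0$.

By Lemma 1, cell $j$ is deleted with probability at most $\rho_j\Pr_a(j\in B)$. If $t_j>\varepsilon/10$, the minimum in the statement equals one. Otherwise, $j\in B$ requires that some log-likelihood ratio exceed $\varepsilon/2$ while cells $M,\dots,j+1$ are read. In that case, the log-ratio of the true secret $a$ against some $a'$ exceeds $\varepsilon/4$ in absolute value. Lemma 3(ii) and a union bound over $a'$ finish the proof. ∎

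### A.3 Optimality

**Proof of Lemma 2.** We may assume $w\ne0$. Merge $R$ into a single cell $X_0$, adding parallel couplings. The result is an unbiased ferromagnet whose conditional laws given $X_0=\pm1$ are $\Pr_\pm$. In this model, $\mathbb E[X_0\ell]=\mu$ and $s_0^2:=\mathbb E\ell^2=\mu^2+V$. Since $w\ge0$, the Griffiths and Newman inequalities give
$$0\le\mathbb E_+\ell(X)^{2j+1}=\mathbb E[X_0\ell^{2j+1}]\le(2j+1)!!\,\mu s_0^{2j}.$$

For $s\ge s_0$, let $F(z)=s\sin(z/s)$ and $x=s_0^2/(2s^2)\le1/2$. Expand the sine, keep its first term, and drop the other positive terms. Using $(2j+1)!!/(2j+1)!=1/(2^jj!)$, we get
$$\mathbb E_+F(\ell(X))\ge\mu\Big(1-\sum_{j\text{ odd}}\frac{x^j}{j!}\Big)=\mu(1-\sinh x). \tag{2}$$

Take $s^2=s_0^2+\sigma^2$. Averaging over $Z$ multiplies $F$ by $e^{-\sigma^2/(2s^2)}=e^{x-1/2}$. The function $e^{x-1/2}(1-\sinh x)$ decreases on $[0,1/2]$ and exceeds $0.47$ at $1/2$. By sign symmetry,
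$$\mathbb E_+F(\ell(X)+Z)-\mathbb E_-F(\ell(X)+Z)\ge0.94\mu .$$

The function $F$ is 1-Lipschitz and $|\ell(X)-\ell(Y)|\le|D\setminus R|$. Replacing $X$ by $Y$ thus changes the left side by at most twice the cost. After the replacement it is at most $2s\alpha$, because $|F|\le s$. Finally, $s\le\mu+\sqrt V+\sigma$. ∎

**Proof of Theorem 3.** Put $\alpha=\varepsilon+\delta$ and $\eta=10\sqrt\kappa\,\alpha$. Theorem 1 covers $\alpha=0$, and the case $\Lambda(\eta)=0$ is trivial. Otherwise, let $l$ be the last index with $t_l>\eta$. Then $\rho_l>0$. Choose $w_j=\min\{1,\rho_j/\rho_l\}$. Since $\mu=\sum_jw_j\rho_j$,
$$\mu\ge\Lambda(\eta),\qquad\mu\ge\frac{t_l^2}{\rho_l}>\frac{\eta^2}{\rho_l},\qquad\|w\|_2^2\le\frac{\mu}{\rho_l}\le\frac{\mu^2}{\eta^2}.$$
Hence $\alpha\sqrt V\le\alpha\sqrt\kappa\,\mu/\eta=\mu/10$. Lemma 2 gives cost at least $0.27\mu$. The second statement follows from Theorem 2(a) and the bound on $\kappa$. ∎

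**Proof of Theorem 4.** *Lower bound.* Write $v\preceq u$ if $v$ lies on the path from $o$ to $u$. Under $\Pr_+$, the variables $\xi_v=X_v-\tau_vX_{\bar v}$ are centered and uncorrelated, with variances $1-\tau_v^2$. They satisfy $X_u/\rho_u=1+\sum_{o\ne v\preceq u}\xi_v/\rho_v$. Consequently,
$$V=\sum_{v\ne o}\frac{I_v^2}{c_v},\qquad\text{where }I_v=\sum_{u\succeq v}w_u\rho_u. \tag{3}$$

Let $\Phi=\{\phi:\phi_o=1,\ \mathrm{En}(\phi)\le9\delta^2\}$. For $\phi\in\Phi$,
$$\sum_{u\ne o}w_u\rho_u(1-\phi_u)=\sum_{v\ne o}I_v(\phi_{\bar v}-\phi_v).$$
Edge differences on a tree can be chosen freely. By Cauchy–Schwarz and its equality case, the maximum of this expression over $\Phi$ is therefore $3\delta\sqrt V$. The minimax theorem for bilinear functions on compact convex sets now gives
$$\max_w\big(\mu-3\delta\sqrt V\big)=\max_w\min_{\phi\in\Phi}\sum_{u\ne o}w_u\rho_u\phi_u=\min_{\phi\in\Phi}\sum_{u\ne o}\rho_u\max\{\phi_u,0\}.$$

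For a minimizer $\phi$, put $B=\{u\ne o:\phi_u>1/2\}$. The test function $\max\{2\phi-1,0\}$ shows that $\mathrm{cap}(B)\le36\delta^2$. The minimum above is thus at least $\Gamma(6\delta)/2$. By Lemma 2, the cost is at least $(\mu-3\delta\sqrt V)/3$ for every $w$, which gives the bound.

*Upper bound.* Fix $B$, and let $Q=\mathcal C\setminus(B\cup\{o\})$. Let $m_u$ be the posterior mean of $X_u$ given the cells of $Q$ in the subtree of $u$, and put $s_u=\mathbb Em_u^2$. The TV distance between the two laws of $X_Q$ is $\mathbb E|m_o|\le\sqrt{s_o}$. By Lemma 1, it suffices to show $s_o\le2\,\mathrm{cap}(B)$.

Consider two conditionally independent observations of a uniform sign, with symmetrically distributed posterior means $m,m'\in(-1,1)$. Their joint law has density $1+mm'$ against the product of their marginals. Their joint posterior mean is $m''=(m+m')/(1+mm')$. Therefore,
$$1-\mathbb E m''^2=\mathbb E_{\otimes}\frac{(1-m^2)(1-m'^2)}{1+mm'}\ge(1-\mathbb Em^2)(1-\mathbb Em'^2),$$
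where we used $1/(1+z)\ge1-z$ and symmetry. For $u\notin Q$, it follows that $1-s_u\ge\prod_v(1-\tau_v^2s_v)$, where $v$ ranges over the children of $u$.

Set $K_u=\infty$ for $u\in Q$, and otherwise set
$$K_u=\sum_{v:\,\bar v=u}\frac{\tau_v^2K_v}{1+(1-\tau_v^2)K_v}.$$
The series and parallel laws give $K_o=\mathrm{cap}(B)$. For $p\in(0,1)$, $q=1-p$ and $K\in[0,\infty]$,
$$-\ln(q+pe^{-2K})\le\frac{2pK}{1+qK}.$$
Indeed, both sides vanish at zero, and their derivatives satisfy $2p/(p+qe^{2K})\le2p/(1+qK)^2$. Induction from the leaves, with $p=\tau_v^2$, yields $1-s_u\ge e^{-2K_u}$. Hence $s_o\le2K_o$. ∎

### A.4 Phase Transitions

Throughout this subsection, put $g=d\tau^2$, $S_r=\sum_{i=1}^r(d\tau)^i$ and $G_r=\sum_{i=1}^rg^{-i}$.

**Proof of Theorem 5.** Theorem 1 and the definitions give $N(0,\alpha)\le N(\alpha,0)\le N(0,0)=S_k$.

For $r\le k$, let $w$ be the indicator of depths $1,\dots,r$. Then $\mu=S_r$. A cell $v$ at depth $i\le r$ has $I_v\le d^{-i}S_r$ and $c_v\ge\tau^{2i}$, so (3) gives $V\le S_r^2G_r$. Let $r_\alpha=\sup\{r:G_r\le(10\alpha)^{-2}\}$, which is at least one for small $\alpha$. Lemma 2 yields
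$$N(0,\alpha)\ge\tfrac14S_{\min\{k,r_\alpha\}}.$$

If $g>1$, then $G_r$ is bounded. Thus $r_\alpha=\infty$ for small $\alpha$, and the bounds match.

If $g<1$, then $g^{r_\alpha}\asymp\alpha^2$. A cell $j$ at depth $r_\alpha+i$ has $t_j^2\le g^{r_\alpha+i}/(1-g)$. By Theorem 2(b), for some $c=c(d,\tau)>0$,
$$N(\alpha,0)\le S_{r_\alpha}+4(d\tau)^{r_\alpha}\sum_{i\ge1}(d\tau)^ie^{-cg^{-i}}=O(S_{r_\alpha}).$$
Both costs are therefore $\asymp S_{\min\{k,r_\alpha\}}$, which gives the first three rows.

If $g=1$, then $r_\alpha\asymp\alpha^{-2}$. For $r<k$, let $B$ consist of depths $1,\dots,r$. A test function linear in the depth gives $\mathrm{cap}(B)\le1/((1-\tau^2)(r+1))$. Theorem 4 and the bound $S_k$ then give $N(0,\alpha)\le S_{\min\{k,r\}}$ for some $r=O(\alpha^{-2})$. Taking logarithms finishes the proof. ∎

**Proof of Theorem 6.** We fix $r$ and let $n\to\infty$.

*Upper bound.* If the ball of radius $r+1$ around $o$ is a tree, seal the set $B$ of depths $1,\dots,r$ using the tree model. Otherwise, delete only $o$. Let $b$ be the size of this ball. Its second moment is bounded uniformly in $n$, by comparison with a branching process.

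Condition on the edges and on $X_Q$, where $Q$ is the complement of $B\cup\{o\}$. The law of $X_{B\cup\{o\}}$ is the tree law reweighted by $\exp(-J_n\sum X_uX_v)$. Here $J_n=O(1/n)$, and the sum runs over non-adjacent pairs meeting $B\cup\{o\}$. The exponent is uniformly $O(b(|\sum_QX_v|+b)/n)$, which tends to zero in probability. Resampling $X_{B\cup\{o\}}$ from the tree law therefore changes the joint law by $o(1)$ in TV. By the moment bound, it also changes the cost by $o(1)$.

After this resampling, Lemma 1 applies. The cost is at most $\mathbb E\sum_{u\in B}\tau^{\mathrm{depth}(u)}=S_r+o(1)$. The leakage is at most $\mathbb E|m|+o(1)$, where $m$ is the tree posterior mean of $X_o$ given depth $r+1$. By the local limit, Lemma 3(iii) and Jensen's inequality, this is at most $2g^{(r+1)/2}+o(1)$. For $g<1$, choose the least $r$ with $2g^{(r+1)/2}<\delta$. Then $S_r=O(\delta^{-\gamma})$.

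*Lower bound.* On the limiting tree $T$, let $\ell$ sum the cells at depths $1,\dots,r$. Write $\mu_T,V_T$ for its mean and variance given $T$ and $X_o=+1$. Since $d>1$, the generation sizes divided by their means are bounded in $L^2$. Applying this to $T$ and to the subtrees in (3) gives, for some $C=C(d)$,
$$\mathbb E\mu_T=S_r,\qquad\mathbb E\mu_T^2\le CS_r^2,\qquad\mathbb EV_T\le CS_r^2G_r.$$

Set $s=2CS_r\sqrt{1+G_r}$, and let $A$ be the event that the ball of radius $r$ is a tree with $\mu_T^2+V_T\le s^2$. In the limit, Markov's inequality gives $\Pr(A^c)\le1/(4C)$, and Cauchy–Schwarz gives $\mathbb E[\mu_T1_A]\ge S_r/2$.

By (2), the bounded statistic $1_A\,s\sin(\ell(X)/s)$ has limiting mean at least $0.23S_r$ under $\Pr_+$, and the opposite mean under $\Pr_-$. It is 1-Lipschitz in $\ell$, and $A$ depends only on the edges. The last step of Lemma 2 thus gives
$$\liminf_nN_n(\delta)\ge S_r\big(0.23-2C\delta\sqrt{1+G_r}\big).$$
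If $g<1$, take the largest $r$ with $2C\delta\sqrt{1+G_r}\le0.1$, for which $S_r\asymp\delta^{-\gamma}$. If $g>1$ and $\delta$ is small, every $r$ qualifies, and $S_r\to\infty$. ∎

**Proof of Proposition 2.** The function $\psi(z)=\operatorname{artanh}(\tau\tanh z)$ is increasing, bounded and concave on $[0,\infty)$, with $\psi(0)=0$ and $\psi'(0)=\tau$. Since $d\tau>1$, some $z_*>0$ satisfies $d\psi(z_*)=z_*$.

Let $A_+$ be the set of cells that can be retained with value $+1$. Consider the output equal to $+1$ on $A_+$ and zero elsewhere, which has positive probability. Its log-likelihood ratio for $X_o$ is $2H_o$, where belief propagation gives
$$H_u=\lambda_u+\sum_{v:\,\bar v=u}\psi(H_v).$$
Here $2\lambda_u$ is the log-likelihood ratio for $X_u$ of the symbol observed at $u$. On $A_+$ we have $\lambda_u=\infty$. Elsewhere $\lambda_u\ge0$, because a value $+1$ there is always deleted.

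Let $f_u$ be the fraction of leaves in the subtree of $u$ that belong to $A_+$. Concavity gives $\psi(f_vz_*)\ge f_vz_*/d$, so $H_u\ge f_uz_*$ by induction from the leaves. Condition (1) then forces $f_o\le\varepsilon/(2z_*)$. The same argument applies to the value $-1$. Hence at most a fraction $\varepsilon/z_*$ of the leaves can ever be retained. ∎
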